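\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cqfd}{\mbox{}\hfill\rule{.8em}{1.8ex}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{\mathcal{C}(\mathbb{S})}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\hC}{\widehat C_n}
\newcommand{\hA}{\widehat A}
\newcommand{\eps}{\varepsilon}

\title{On the asymptotic normality of Hausdorff central tendency and dispersion measures for smooth convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of convex sets may be summarized by a convex set which minimizes the mean squared Hausdorff distance to the observations, and by the value of this minimum. This paper studies the sampling distribution of these two statistics. We consider smooth random convex bodies of $\R^k$ whose mutual distances do not exceed their radii of curvature, under density and smoothness conditions on their law. For $k=2,3$, the central body converges at the rate $n^{-1/2}$ in the Hausdorff distance and its support function satisfies a functional central limit theorem. This theorem fails for $k\geq5$, and for $k=4$ we obtain it only for certain linear functionals. The dispersion satisfies the usual central limit theorem exactly when $k\leq4$.
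\end{abstract}

\section{Introduction}

When each observation is a set, such as an interval, a box or the outline of a particle, a sample is commonly described by:
\begin{itemize}
\item[-] a central set, which plays the role of the mean,
\item[-] a dispersion measure, which plays the role of the variance.
\end{itemize}
Following Fr\'echet (1948), both can be derived from a distance. For convex bodies $X_1,\dots,X_n$ of $\R^k$ and the Hausdorff distance $d_H$, the dispersion is
\begin{equation}
V_n=\min_{K}\ \frac1n\sum_{i=1}^n d_H(X_i,K)^2, \label{eq:def}
\end{equation}
where $K$ ranges over all convex bodies, and a central body $\hC$ is any minimizer. Chavent and Saracco (2008) call this criterion the $L_2$ combination of Hausdorff distances. They minimize it for intervals, and leave open its multidimensional version for boxes. If the $X_i$ are independent copies of a random body $X$, replacing the average by an expectation defines the population quantities $V$ and $C$.

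In this paper, we ask whether $\hC$ and $V_n$ fluctuate around $C$ and $V$ as a sample mean and a sample variance do. For $k\geq2$ the parameter is infinite-dimensional, and the criterion is neither differentiable nor strictly convex. Moreover, to first order, an observation acts on the criterion only through the one direction in which it is farthest from $C$.

We work with smooth bodies of moderate dispersion, whose law satisfies the density and smoothness conditions of section \ref{sec:ass}. Under these conditions, the answer depends on the dimension.
\begin{itemize}
\item When $k=2$ or $k=3$, the support function of $\hC$ is asymptotically Gaussian in the uniform norm, so that $\sqrt n\,d_H(\hC,C)$ has a limit law. The dispersion is asymptotically normal.
\item When $k=4$, the dispersion is asymptotically normal. With one more moment condition, so is a family of linear functionals of the largest central body. Convergence in the uniform norm is left open.
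\item When $k\geq5$, the central limit theorem fails both for the dispersion and, in the uniform norm, for the central body.
\end{itemize}

Section \ref{sec:dist} gathers the facts needed on convex bodies, and section \ref{classic} reviews earlier work. In section \ref{main} we reduce (\ref{eq:def}) to a finite quadratic program and prove the limit theorem for $k=2,3$. Higher dimensions are treated in section \ref{gen}, and section \ref{conclu} concludes. Examples are given in the Appendix.

\section{Distances between convex bodies} \label{sec:dist}

Let $k\geq2$ and $m=k-1$. We write $B$ for the Euclidean unit ball, $\Sp$ for the unit sphere, $\omega$ for its uniform probability, and $\|\cdot\|$ for the uniform norm on the space $\CS$ of continuous functions. The norm of $L^2(\omega)$ is $\|\cdot\|_2$, and $H^s$ are the Sobolev spaces of $\Sp$. We fix an orthonormal basis $Y_1,Y_2,\dots$ of spherical harmonics, ordered by degree. Their finite combinations are called polynomials.

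A convex body is a nonempty compact convex set. With the support function $h_K(u)=\max_{x\in K}\langle x,u\rangle$, the Hausdorff distance reads:
$$
d_H(K,K')=\|h_K-h_{K'}\|.
$$
The body $K$ is a \emph{summand} of $K'$ if $h_{K'}-h_K$ is a support function. It is a summand of $rB$ if and only if it is a nonempty intersection of balls of radius $r$ (Maehara, 1984; Schneider, 2014, section 3.2). In that case $0\leq h_K''+h_K\leq r$ along great circles, so $h_K$ has a Lipschitz gradient.

Let $\Theta_\Lambda$ be the compact set of the functions $f$ with $\|f\|\leq\Lambda$ whose gradient is $\Lambda$-Lipschitz. They satisfy $\|\nabla f\|^2\leq4\Lambda\|f\|$. The $\eps$-entropy of $\Theta_\Lambda$ in $\CS$ is $O(\eps^{-m/2})$, which has the following consequence (van der Vaart and Wellner, 1996, Theorems 2.7.1, 2.7.11 and 2.14.2). Let $m\leq3$, and let $\mathcal F$ be a subset of a translate of $\Theta_\Lambda$ on which $\|f\|\leq\theta=O(1)$. If some functions $H_f$ satisfy $H_0=0$ and $|H_f-H_g|\leq\pi\|f-g\|$, then the empirical measure $Q_n$ of an $n$-sample from a law $Q$ satisfies:
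\begin{equation}
\E\sup_{f\in\mathcal F}|(Q_n-Q)H_f|\lesssim \|\pi\|_{L^2(Q)}\,n^{-1/2}\,\theta^{1-m/4}. \label{eq:max}
\end{equation}
Throughout, $n$ is large. The constants $c$, and those hidden in $\lesssim$ and $\asymp$, may depend on $k$, $\Lambda$ and the law of $X$.

\section{Existing results on central sets} \label{classic}

\subsection{Computation}
Chavent and Saracco (2008) compute the central interval in $O(n^3)$ operations. For the maximum of the distances instead of their sum of squares, van Kreveld et al. (2020) study planar sets and note that the largest solution is an intersection of parallel sets. In a normed space, all Fr\'echet means are at the same distance from a given observation (see Talbut et al., 2026, who study uniqueness for polytope norms). Theorem \ref{th:comp} below combines these two remarks with the intersection property of balls of Aronszajn and Panitchpakdi (1956).

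\subsection{Limit theorems}
The classical central limit theorem for random convex sets concerns Minkowski averages (Weil, 1982). These are the Fr\'echet means for the $L^2$ distance between support functions (Kurisu et al., 2025). The Fr\'echet mean for $d_H$ is mentioned by Molchanov (2005), but we know of no limit law for it when $k\geq2$.

The theorems of Bhattacharya and Patrangenaru (2005) for Fr\'echet means, and of Niemiro (1992) for convex criteria, are finite-dimensional. In general metric spaces, entropy conditions give rates for the mean (Sch\"otz, 2019) and normality of the dispersion (Dubey and M\"uller, 2019). The first assertion of Theorem \ref{th:high} is of this last kind.

The closest results come from another problem, optimal transport. Up to logarithms, the rates of Lemma \ref{lem:rate} are those of random matching (Ajtai et al., 1984), and we use the dyadic argument familiar in that field. Gonz\'alez-Sanz et al. (2026) prove a functional central limit theorem for empirical transport potentials in dimension at most three. In (\ref{eq:def}) there is no fixed transport cost, since each observation brings its own random function. We linearize the problem by resampling instead (Lemma \ref{lem:lin}).

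\section{Main result} \label{main}

\subsection{Determination of the central body}
Our first assumption is geometrical.
\begin{itemize}
\item[(A1)] There are $0<\rho\leq\rho'$ such that, for all $K,K'$ in the support $\mathcal X$ of the law of $X$, the ball $\rho B$ is a summand of $K$, $K$ is a summand of $\rho'B$, and $d_H(K,K')\leq\rho$.
\end{itemize}
For bodies with a $C^2$ support function, the first two conditions mean that the radii of curvature lie in $[\rho,\rho']$. The empirical law of a sample inherits (A1).

\begin{theorem} \label{th:comp}
Under (A1), central bodies exist, and their support functions minimize $\E\|h_X-f\|^2$ over all $f\in\CS$. The distance $r(K)$ from $K\in\mathcal X$ is the same for all of them. The largest one is $\bigcap_{K\in\mathcal X}(K+r(K)B)$, and it is a summand of $(\rho+\rho')B$. For a sample, the numbers $r_i=r(X_i)$ are the solution of:
$$
\min\ \sum_{i=1}^n r_i^2\quad\mbox{subject to}\quad r_i+r_j\geq d_H(X_i,X_j),\quad 1\leq i,j\leq n.
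$$
\end{theorem}
{\it Proof: }
Existence follows from the Blaschke selection theorem. Call a function $r$ on $\mathcal X$ feasible if $r(K)+r(K')\geq d_H(K,K')$ for all $K,K'$. For any $f\in\CS$, the function $\|h_K-f\|$ is feasible. Conversely, if $r$ is feasible, so is $\bar r=\min(r,\rho)$. Each $h_K-\bar r(K)$ is a support function, hence so is $f=\sup_K(h_K-\bar r(K))$, and feasibility gives $\|h_K-f\|\leq\bar r(K)$. The minimum is therefore the same over convex bodies, over $\CS$ and over feasible functions, and $r\leq\rho$ at the optimum.

By strict convexity of the square, the optimal $r$ is unique almost everywhere. Distances being continuous, they agree on all of $\mathcal X$. The intersection $C^+$ contains every central body $C$, and $K\subset C+r(K)B\subset C^++r(K)B$, so $C^+$ is central. Each $K+r(K)B$ is an intersection of balls of radius $\rho+\rho'$, and so is $C^+$. \cqfd

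\subsection{Assumptions and limit theorem} \label{sec:ass}
Let $C$ be the largest central body of the law of $X$. We define the residual $\xi=h_X-h_C$, its law $P$, and its norm $R=\|\xi\|=d_H(X,C)$. By Theorem \ref{th:comp}, $\xi$ lies in a fixed set $\Theta_{\Lambda_0}$.
\begin{itemize}
\item[(A2)] Almost surely, $|\xi|$ reaches its maximum at a single point $U$. The law of $U$ has a bounded density, and $\Pr(U\in\cdot\,,\ R\geq r_0)\geq r_0\,\omega$ for some $r_0>0$.
\item[(A3)] Given the other coefficients, $\langle\xi,Y_j\rangle$ has a density $p_j$ which is absolutely continuous on $\R$. The score $s_j=-(p_j'/p_j)(\langle\xi,Y_j\rangle)$ has a norm in $L^q(P)$ bounded by a polynomial in $j$. Here $q=2$ unless otherwise stated.
\end{itemize}
For $f\in\CS$ we set
$$
L(Y_j,f)=\E[s_j\,\xi(U)f(U)],
$$
and we define $L(\varphi,f)$ for polynomials $\varphi$ by linearity. We shall see that $L$ is the Hessian at $0$ of $f\mapsto\frac12\E\|\xi-f\|^2$. The last assumption is a Lipschitz condition on its coefficients.
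\begin{itemize}
\item[(A4)] For all polynomials $\varphi,\psi$ of norm one in $H^1$ and all rotations $O$, one has $|L(\varphi,\psi)|\lesssim1$ and $|L(\varphi\circ O,\psi\circ O)-L(\varphi,\psi)|\lesssim|O-I|$.
\end{itemize}
For $k\leq3$, the form $L$ then has a Green function $\gamma_u\in L^2$ with pole at any $u\in\Sp$. It is constructed in section \ref{sec:end}.

\begin{theorem} \label{th:main}
Let $k=2$ or $k=3$, and assume (A1)--(A4). Then $C$ is the only central body of the law of $X$. For any measurable choice of $\hC$,
$$
\sqrt n\,\big(h_{\hC}-h_C\big)\longrightarrow G\quad\mbox{in distribution in }\CS,
$$
where $G$ is the centred Gaussian field with covariance
$$
\E[G(u)G(v)]=\E[R^2\gamma_u(U)\gamma_v(U)].
$$
In particular, $\sqrt n\,d_H(\hC,C)$ converges in distribution to $\|G\|$.
\end{theorem}

The proof occupies the rest of this section. We bound the error in $H^1$, we linearize its low frequencies, and we show that it has no narrow peaks. Assumptions (A1)--(A3) are in force throughout, and (A4) is used only in section \ref{sec:end}.

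\subsection{The criterion}
If $|x|$ has a single maximum point $u$, we set:
$$
\ell(x,f)=\tfrac12\|x-f\|^2-\tfrac12\|x\|^2,\quad A_x(f)=x(u)f(u),\quad D(x,f)=\ell(x,f)+A_x(f).
$$
The function $\ell$ makes sense for all $x$, and it is Lipschitz in $f$ on bounded sets. The subgradients of $\frac12\|\cdot\|^2$ at $y$ are the measures $y\,d\tau$, where $\tau$ is a probability on $\{|y|=\|y\|\}$. Hence $D\geq0$ and $D(x,tf)=o(t)$ as $t\to0$.

By Theorem \ref{th:comp}, $F(f)=\E\,\ell(\xi,f)$ is nonnegative on $\CS$. It follows that
\begin{equation}
\E[\xi(U)\mid U]=0\quad\mbox{and}\quad F(f)=\E D(\xi,f). \label{eq:bal}
\end{equation}

Let $x\in\Theta_{\Lambda_0}$ and $f\in\Theta_\Lambda$. Let $\sigma$ be the sign of $x(u)$, and put $\Delta=\|x-f\|-\|x\|+\sigma f(u)$. The gradient of $\sigma(x-f)$ at $u$ is $-\sigma\nabla f(u)$. Following the great circle in that direction gives the first of the inequalities
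\begin{equation}
|\nabla f(u)|^2\lesssim\Delta\leq2\|f\|. \label{eq:Delta}
\end{equation}
Since $D=\|x\|\Delta+\frac12(\Delta-\sigma f(u))^2$, we obtain:
\begin{equation}
D(x,f)\gtrsim f(u)^2+|\nabla f(u)|^2\quad\mbox{if }\|x\|\geq r_0. \label{eq:coer}
\end{equation}
The same identity shows that, for any continuous $f$, $D(x,f)=0$ implies $f(u)=0$ when $x\neq0$. By (A2), $F$ vanishes only at $0$, so $C$ is unique.

We now differentiate $\frac12\E\|\xi-f\|^2$ in the direction $Y_j$, by moving the translation onto $p_j$. The derivative is $-\frac12\E[s_j\|\xi-f\|^2]$, and it vanishes at $f=0$. Therefore:
\begin{equation}
\partial_jF(f)=-\E[s_j\ell(\xi,f)]=L(Y_j,f)-\E[s_jD(\xi,f)]. \label{eq:grad}
\end{equation}
On a finite-dimensional space of polynomials, the gradient of $F$ is thus locally Lipschitz, and differentiable at $0$. So $L$ is symmetric on polynomials and, using (\ref{eq:coer}),
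\begin{equation}
F(t\varphi)=\tfrac12t^2L(\varphi,\varphi)+o(t^2),\qquad L(\varphi,\varphi)\gtrsim\|\varphi\|_{H^1}^2. \label{eq:hess}
\end{equation}

For a sample $\mathbf x=(x_1,\dots,x_n)$, we write $U_i$, $R_i$, $\sigma_i$ and $A_i$ for the maximum point, the norm, the sign and the linear form attached to $x_i$. We set:
$$
\nu_n=\frac1n\sum_{i=1}^nA_i,\qquad W(\mathbf x)=\inf_{f\in\CS}\ \frac1n\sum_{i=1}^n\ell(x_i,f).
$$
Thus $\nu_n$ is a signed measure carried by the $U_i$. A \emph{minimizer} will be a function $\delta\in\Theta_\Lambda$ which reaches this infimum. The constant $\Lambda$ is arbitrary, but large enough for the largest $\hC$ to give a minimizer $h_{\hC}-h_C$ for the sample of residuals $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$.

If $\delta$ is a minimizer, the sum rule for subdifferentials gives subgradients $\hA_i=(x_i-\delta)\,d\tau_i$ at $x_i-\delta$ such that
\begin{equation}
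\sum_{i=1}^n\hA_i=0. \label{eq:EL}
\end{equation}
The subgradient inequalities at $x_i-\delta$ and at $x_i$ give $\ell(x_i,f)\geq\hA_i(\delta-f)-A_i(\delta)$, that is:
\begin{equation}
(A_i-\hA_i)(f)\leq D(x_i,f)+(A_i-\hA_i)(\delta)\quad\mbox{for all }f\in\CS. \label{eq:dual}
\end{equation}
The numbers $(A_i-\hA_i)(\delta)$ are nonnegative (take $f=0$), and their average is $\nu_n(\delta)$.

\subsection{A first bound}
We project radially on $\Sp$ the dyadic cubes of the faces of $[-1,1]^k$. The images are called cells, and the side of a cell is that of its cube. The \emph{small cells} are those of side $\eta$, where $n\eta^m\asymp(\log n)^2$.

Let $\En$ be the set of the samples in $\Theta_{\Lambda_0}^n$ whose maximum points are unique and such that:
\begin{itemize}
\item[-] each small cell contains at most $c\,n\eta^m$ points $U_i$, and at least $n\eta^m/c$ points $U_i$ with $R_i\geq r_0$,
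\item[-] each cell $Q$ of side $a\geq\eta$ satisfies $|\nu_n(Q)|\leq(a^m/n)^{1/2}\log n$.
\end{itemize}
By (A2), (\ref{eq:bal}) and Bernstein's inequality, for a suitable $c$ the probability that $\boldsymbol\xi\notin\En$ decreases faster than any power of $n$. We shall neglect such events in expectations of bounded variables.

For a Lipschitz function $g$, let $g^*$ be equal on each small cell to the essential supremum of $|g|+|\nabla g|$ on that cell. We also set:
$$
b=(\log n)^2\,n^{-1/\max(2,m)},\qquad
\beta=\left\{\begin{array}{ll} b\log n&\mbox{for }m\leq2,\\ b^{4/5}&\mbox{for }m=3.\end{array}\right.
$$

\begin{lemma} \label{lem:rate}
For a sample in $\En$, every Lipschitz function $g$ satisfies
\begin{equation}
|\nu_n(g)|\lesssim b\int g^*\,d\omega. \label{eq:disc}
\end{equation}
Every minimizer satisfies $\|\delta^*\|_2\lesssim b$ and $0\leq-W\leq\nu_n(\delta)\lesssim b^2$. If $m\leq3$, it also satisfies $\|\delta\|\lesssim\beta$.
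\end{lemma}
{\it Proof: }
Let $g_Q$ be the mean of $g$ on a cell $Q$ of side $a$, and let $Q'$ be the parent of $Q$. The Poincar\'e inequality gives
\begin{equation}
|g_Q-g_{Q'}|\lesssim a^{1-m}\int_{Q'}|\nabla g|\,d\omega. \label{eq:poinc}
\end{equation}
We decompose $g$ into its means on the $2k$ largest cells, the differences $g_Q-g_{Q'}$, and a remainder on the small cells. In $\nu_n(g)$, the cells of side $a$ contribute at most $c\,n^{-1/2}a^{1-m/2}\log n\int g^*d\omega$, and the remainder at most $c\,\eta\int g^*d\omega$. Summing over the dyadic $a\geq\eta$ gives (\ref{eq:disc}).

On the small cell containing $U_i$ we have $\delta^*\lesssim|\delta(U_i)|+|\nabla\delta(U_i)|+\eta$. Moreover $\frac1n\sum_iD(x_i,\delta)=\nu_n(\delta)+W$ and $W\leq0$. By (\ref{eq:coer}) and (\ref{eq:disc}),
$$
\|\delta^*\|_2^2\lesssim\nu_n(\delta)+\eta^2\lesssim b\,\|\delta^*\|_2+b^2.
$$
This gives the bounds on $\delta^*$, $\nu_n(\delta)$ and $W$.

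For $m\leq2$, summing (\ref{eq:poinc}) over nested cells down to a side of order $1/n$ gives
\begin{equation}
\|g\|\lesssim\|g\|_{H^1}\log n+\|\nabla g\|/n, \label{eq:sup}
\end{equation}
so $\|\delta\|\lesssim\beta$. For $m=3$, $\delta(u)$ differs by $O(a^2)$ from the mean of $\delta$ on the cap of centre $u$ and radius $a$. This mean is $O(a^{-1/2}b)$, because $H^1\subset L^6$. We take $a=b^{2/5}$. \cqfd

\subsection{Linearization}
The next lemma is the central step. We translate all the observations by a small multiple of $Y_j$, and then redraw a few of them so as to recover a sample from $P$. The translation moves the minimizer in a known way, while the two samples have almost the same value of $W$. These two facts force an approximate linear equation.

\begin{lemma} \label{lem:lin}
Suppose that $m\leq2$, or that $m=3$ and (A3) holds with $q=5$. There is a constant $a_0$ such that, for all $j$,
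$$
\E\,\sup_\delta\big|L(Y_j,\delta)-\nu_n(Y_j)\big|\lesssim j^{a_0}\,n^{-1/2-1/200},
$$
where $\delta$ ranges over the minimizers for $\boldsymbol\xi$.
\end{lemma}
{\it Proof: }
Let $\varphi=Y_j$ and $\kappa=\|\varphi\|+\|s_j\|_{L^q(P)}$, which lies between $1$ and a polynomial in $j$. We prove the bound with $\kappa^4$ in place of $j^{a_0}$. The left side is $O(\kappa)$, so we may suppose $\kappa\leq n^{1/4}$. Then $\kappa\beta\lesssim1$. By (\ref{eq:grad}), $\partial_jF$ is $O(\kappa)$-Lipschitz on bounded sets. In particular $F(\theta\varphi)\lesssim\kappa^2\theta^2$ for $|\theta|\leq\beta$.

\medskip\noindent{\it Step 1: the second sample.}
Let $t=\pm(\beta^2/n)^{1/3}$, so that $|t|\leq b\leq\beta$. Let $P_t$ be the law of $y_i=\xi_i-t\varphi$. Let $p$ and $p_t$ be the densities of $P$ and $P_t$ for a common dominating measure, and put $\pi=(1-p/p_t)_+$.

Independently for each $i$, we set $\xi_i'=y_i$ with probability $1-\pi(y_i)$. Otherwise we redraw $\xi_i'$ from the law $\mu$ with density proportional to $(p-p_t)_+$. The pairs $(\xi_i,\xi_i')$ are independent, and both of their marginals are $P$. By (A3),
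\begin{equation}
\Pr(\mbox{$\xi_i'$ is redrawn})\leq\|\pi\|_{L^2(P_t)}\leq2\Big(\int(\sqrt p-\sqrt{p_t})^2\Big)^{1/2}\leq\kappa|t|. \label{eq:pi}
\end{equation}

\medskip\noindent{\it Step 2: changing one observation.}
Let $\boldsymbol\xi^{(i)}$ be $\boldsymbol\xi$ with $\xi_i$ replaced by $\xi_i'$, and let $T_i=W(\boldsymbol\xi)-W(\boldsymbol\xi^{(i)})$. Both samples have the same law, so $\E|T_i|=2\E(T_i)_+$.

By Lemma \ref{lem:rate}, if two samples of $\En$ have minimizers and differ in one observation, their values of $W$ differ by $O(\beta/n)$. The redrawn indices thus contribute $O(\kappa|t|\beta)$ to $\sum_i\E(T_i)_+$.

Suppose now that $\xi_i'=y_i$, and let $\delta$ be a minimizer for $\boldsymbol\xi$. The subgradient inequalities and (\ref{eq:EL}) give, for every $g\in\CS$,
$$
\sum_l\tfrac12\|\xi^{(i)}_l-g\|^2\geq\sum_l\tfrac12\|\xi_l-\delta\|^2-t\hA_i(\varphi).
$$
Since $\frac12\|y_i\|^2-\frac12\|\xi_i\|^2=D(\xi_i,t\varphi)-tA_i(\varphi)$, it follows that
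$$
nT_i\leq(A_i-\hA_i)(-t\varphi)+D(\xi_i,t\varphi).
$$
Applying (\ref{eq:dual}) to $f=-(bt/|t|)\varphi$, we get:
$$
n(T_i)_+\leq\frac{|t|}{b}\Big(D(\xi_i,f)+(A_i-\hA_i)(\delta)\Big)+D(\xi_i,t\varphi).
$$
The right side is nonnegative for every $i$. By Lemma \ref{lem:rate}, its average over $i$ has expectation at most $(|t|/b)(F(f)+cb^2)+F(t\varphi)\lesssim\kappa^2|t|b$. Altogether,
\begin{equation}
\sum_{i=1}^n\E|T_i|\lesssim\kappa^2|t|\beta. \label{eq:one}
\end{equation}

\medskip\noindent{\it Step 3: changing all observations.}
We use a telescoping sum of the kind that proves the Efron--Stein inequality (see Chatterjee, 2008). Let $W_i=W(\xi_1',\dots,\xi_i',\xi_{i+1},\dots,\xi_n)$, and let $\E_i$ be the expectation over the $i$th pair alone. The difference $W_{i-1}-W_i$ has the law of $T_i$, and $\E_i(W_{i-1}-W_i)=0$. As $W_0$ and $W_n$ have the same law,
$$
\E(W_0-W_n)^2=2\E[W_0(W_0-W_n)]=2\sum_{i=1}^n\E\big[(W_0-\E_iW_0)(W_{i-1}-W_i)\big].
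$$
As in step 2, $|W_0-\E_iW_0|\lesssim\beta/n$, up to a term of negligible expectation. Hence, by (\ref{eq:one}) and the choice of $t$,
\begin{equation}
\E(W_0-W_n)^2\lesssim\kappa^2|t|\beta^2/n=\kappa^2t^4. \label{eq:all}
\end{equation}

\medskip\noindent{\it Step 4: comparison.}
Let $\boldsymbol\xi\in\En$, let $\delta$ be any minimizer for $\boldsymbol\xi$, and put now $f=\delta-t\varphi$. Using $f$ as a candidate for the second sample, we get:
$$
\E[W_n\mid\boldsymbol\xi]\leq\frac1n\sum_i\big(\ell(y_i,f)+H_f(y_i)\big),
$$
where $H_f(y)=\pi(y)\big(\int\ell(\cdot,f)\,d\mu-\ell(y,f)\big)$. On the one hand,
$$
\ell(y_i,f)=\ell(\xi_i,\delta)-\ell(\xi_i,t\varphi)\leq\ell(\xi_i,\delta)+tA_i(\varphi).
$$
On the other hand, since the redrawing turns $P_t$ into $P$,
$$
P_tH_f=(P-P_t)\ell(\cdot,f)=F(\delta-t\varphi)-F(\delta)+F(t\varphi)=-t\,\partial_jF(\delta)+O(\kappa^2t^2).
$$
Therefore:
$$
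t\big(\partial_jF(\delta)-\nu_n(\varphi)\big)\leq\E[W_0-W_n\mid\boldsymbol\xi]+c\kappa^2t^2+\Big|\frac1n\sum_iH_f(y_i)-P_tH_f\Big|.
$$
We have $\|f\|\lesssim\kappa\beta$, so (\ref{eq:max}) and (\ref{eq:pi}) control the last term uniformly in $\delta$. We divide by $|t|$ and use both signs of $t$. With (\ref{eq:all}), this gives:
\begin{equation}
\E\sup_\delta|\partial_jF(\delta)-\nu_n(\varphi)|\lesssim\kappa^2(|t|+e_n),\qquad e_n=n^{-1/2}\beta^{1-m/4}. \label{eq:lin}
\end{equation}

\medskip\noindent{\it Step 5: from the gradient to the Hessian.}
Since $\sum_i\ell(\xi_i,\delta)\leq0$, inequality (\ref{eq:max}) applied to $\ell$ gives $\E\sup_\delta F(\delta)\lesssim e_n$. On $\En$ we have $0\leq D(\cdot,\delta)\lesssim\beta$, so (\ref{eq:grad}) and H\"older's inequality give
$$
|\partial_jF(\delta)-L(\varphi,\delta)|\lesssim\kappa\,\beta^{1/q}F(\delta)^{1-1/q}.
$$
By Jensen's inequality, replacing $\partial_jF(\delta)$ by $L(\varphi,\delta)$ adds $\kappa\beta^{1/q}e_n^{1-1/q}$ to the bound (\ref{eq:lin}). Up to powers of $\log n$, the quantities $|t|$, $e_n$ and $\beta^{1/q}e_n^{1-1/q}$ are at most:
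\begin{itemize}
\item[-] $n^{-2/3}$, $n^{-3/4}$ and $n^{-5/8}$ when $m\leq2$ and $q=2$,
\item[-] $n^{-23/45}$, $n^{-17/30}$ and $n^{-38/75}$ when $m=3$ and $q=5$.
\end{itemize}
All six exponents exceed $1/2+1/200$. \cqfd

\subsection{Absence of peaks}
To pass from $L^2$ to the uniform norm, we adapt the truncation method of Stampacchia (1965).

\begin{lemma} \label{lem:peak}
Let $m\leq2$, fix $\eps,\alpha>0$, and put $t=\eps/\sqrt n$. For $n$ large enough, any minimizer $\delta$ for any sample in $\En$ satisfies:
$$
\omega(|\delta|>t)\leq n^{-\alpha}\quad\Longrightarrow\quad\|\delta\|\leq4t.
$$
\end{lemma}
{\it Proof: }
Let $\Omega=\{|\delta|>t\}$, $T(y)=\mathrm{sign}(y)(|y|-2t)_+$ and $g=T\circ\delta$. As $\|\nabla\delta\|\lesssim\sqrt\beta$, the oscillation of $\delta$ on a small cell is $O(\eta\sqrt\beta)=o(t)$. So $g$ vanishes on the small cells which are not contained in $\Omega$, and $g^*\leq\delta^*1_\Omega$. Put $r_i=\|x_i-\delta\|=R_i+O(\beta)$. By Lemma \ref{lem:rate},
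$$
\frac1n\sum_ir_i\sigma_ig(U_i)=\nu_n(g)+O\big(\beta^2\omega(\Omega)\big)\lesssim\beta^2n^{-\alpha/2}.
$$
Let $\sigma_i'(u)$ be the sign of $(x_i-\delta)(u)$. We subtract (\ref{eq:EL}) evaluated at $g$. Since $T$ is odd, we obtain:
\begin{equation}
\frac1n\sum_ir_i\int\Big[T\big(\sigma_i\delta(U_i)\big)-T\big(\sigma_i'(u)\delta(u)\big)\Big]d\tau_i(u)\lesssim\beta^2n^{-\alpha/2}. \label{eq:trunc}
\end{equation}
On the support of $\tau_i$ we have $r_i\leq R_i-\sigma_i'(u)\delta(u)$, that is,
$$
\sigma_i\delta(U_i)-\sigma_i'(u)\delta(u)\geq\Delta_i:=r_i-R_i+\sigma_i\delta(U_i)\geq0.
$$
All the brackets in (\ref{eq:trunc}) are therefore nonnegative.

Consider the small cells which meet $\{|\delta|>3t\}$. On them $|\delta|\geq5t/2$. If $U_i$ lies in one of them, the $i$th bracket is at least $\min(\Delta_i,t/2)$. By (\ref{eq:Delta}), this is at least a constant times $(t/\beta)|\nabla\delta(U_i)|^2$. Each of these cells contains at least $n\eta^m/c$ points $U_i$ with $r_i\geq r_0/2$, and $|\nabla\delta|$ varies on it by $O(\eta)$. Hence:
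$$
\int_{|\delta|>3t}|\nabla\delta|^2d\omega\lesssim\frac{\beta^3}{t}\,n^{-\alpha/2}+\eta^2n^{-\alpha}\leq n^{-1-\alpha/2+o(1)}.
$$
The function $w=(|\delta|-3t)_+$ also satisfies $\|w\|_2^2\lesssim\beta^2n^{-\alpha}$. So (\ref{eq:sup}) gives $\|w\|=o(t)$. \cqfd

\subsection{End of the proof of Theorem \ref{th:main}} \label{sec:end}

\noindent{\it The Green function.}
By (A4) and (\ref{eq:hess}), $L$ extends to a bounded, symmetric and coercive form on $H^1$. Polynomials being dense in $C^1$, this extension agrees with $L(\varphi,f)$ for $f\in\Theta_\Lambda$. For $g\in L^2$, let $v=\Gamma g$ solve $L(v,\cdot)=\langle g,\cdot\rangle$. For a rotation $O$, a function $w\in H^1$ and $w'=w\circ O^{-1}$,
$$
L(v\circ O-v,w)=L(v\circ O,w'\circ O)-L(v,w')+\langle g,w'-w\rangle\lesssim|O-I|\,\|g\|_2\|w\|_{H^1}.
$$
Thus $\|v\circ O-v\|_{H^1}\lesssim|O-I|\,\|g\|_2$, so $\Gamma$ is bounded from $L^2$ to $H^2$. By symmetry it extends to a bounded map from $H^{-2}$ to $L^2$. As $m\leq2$, the Dirac masses $\iota_u$ belong to $H^{-2}$, and $\|\iota_u-\iota_{u'}\|_{H^{-2}}\lesssim|u-u'|^{1/2}$. We define $\gamma_u=\Gamma\iota_u$.

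\medskip\noindent{\it A linear statistic.}
Let $\Pi_N$ be the orthogonal projection on the degrees at most $N$, which is a contraction of every $H^s$. For a small $\alpha>0$, we take $N=\lfloor n^\alpha\rfloor$, $M=N^2$, and set:
$$
\varphi_u=\Pi_M\Gamma\Pi_N\iota_u,\qquad g_n(u)=\nu_n(\varphi_u).
$$
We have $\varphi_u\to\gamma_u$ in $L^2$. By (\ref{eq:bal}) and (A2), the finite-dimensional laws of $\sqrt n\,g_n$ converge to those of $G$. The polynomial $\psi=\varphi_u-\varphi_{u'}$ satisfies $\|\psi\|_2\lesssim|u-u'|^{1/2}$ and $\|\psi\|\lesssim M\|\psi\|_2$. Rosenthal's inequality gives
$$
\E|\sqrt n\,\nu_n(\psi)|^6\lesssim(1+n^{-2}M^4)\|\psi\|_2^6\lesssim|u-u'|^3.
$$
Since $3>m$, Kolmogorov's tightness criterion applies, and $\sqrt n\,g_n\to G$ in distribution in $\CS$.

\medskip\noindent{\it Approximation in $L^2$.}
Let $\boldsymbol\xi\in\En$ and let $\delta$ be a minimizer. Then $\|\delta-\Pi_N\delta\|_2\lesssim b/N$. Since $\|\Pi_N\iota_u\|_2\lesssim N$, we have $\|\Gamma\Pi_N\iota_u-\varphi_u\|_{H^1}\lesssim N/M$, and so
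$$
\Pi_N\delta(u)=L(\Gamma\Pi_N\iota_u,\delta)=L(\varphi_u,\delta)+O(b/N).
$$
Each $\varphi_u$ combines the first $O(M^2)$ harmonics, with bounded coefficients. By Lemma \ref{lem:lin}, $L(\varphi_u,\delta)-g_n(u)=O_P(M^{2a_0+2}n^{-1/2-1/200})$ uniformly in $u$ and $\delta$. For $\alpha$ small enough, we conclude that
\begin{equation}
\sup_\delta\|\delta-g_n\|_2=O_P(b\,n^{-\alpha}). \label{eq:L2}
\end{equation}

\medskip\noindent{\it Uniform approximation.}
By (A3), the translates of $P$ along $Y_j$ form a family which is differentiable in quadratic mean. For $f=\theta Y_j$, the law of the sample $(\xi_i-f/\sqrt n)_{i\leq n}$ is therefore contiguous to that of $\boldsymbol\xi$ (van der Vaart, 1998, Theorem 7.2 and Example 6.5). Contiguity is transitive and is preserved by translation, so this holds for any fixed polynomial $f$. The translated sample thus lies in $\En$ with probability tending to one. For this sample, $\delta-f/\sqrt n$ is a minimizer in $\Theta_{\Lambda+1}$.

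Fix $\eps>0$. By tightness, there is a finite set of polynomials such that, with probability at least $1-\eps$, one of them satisfies $\|\sqrt n\,g_n-f\|\leq\eps/2$. For this $f$, outside an event of vanishing probability, (\ref{eq:L2}) and Markov's inequality give
$$
\omega\big(|\delta-f/\sqrt n|>\eps/\sqrt n\big)\leq n^{-\alpha}\quad\mbox{for all minimizers }\delta.
$$
Lemma \ref{lem:peak}, applied to the translated sample, yields $\|\sqrt n\,\delta-f\|\leq4\eps$. Hence, whatever the value of $\Lambda$,
\begin{equation}
\sup_\delta\|\delta-g_n\|=o_P(n^{-1/2}). \label{eq:unif}
\end{equation}
This proves the theorem for the largest central body.

\medskip\noindent{\it The other central bodies.}
Let $\delta$ correspond to the largest central body, and put $v=\min_i(\delta-\xi_i+r_i)\geq0$. For any central body, $h_{\hC}-h_C$ lies between $\delta-v$ and $\delta$. Conversely, every continuous function between these two reaches the infimum $W$.

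Let $u_0$ maximize $v$. The function $v$ is nonnegative and uniformly semiconcave. Taking $u$ as the midpoint of an arc issued from $u_0$, we get $v(u)\geq\|v\|/2-c|u-u_0|^2$. There is thus a smooth bump $w$, of height $\|v\|/4$ and width of order $\|v\|^{1/2}$, with $0\leq w\leq v$. Its second derivatives are bounded by a constant. After enlarging $\Lambda$, both $\delta$ and $\delta-w$ are minimizers, and (\ref{eq:unif}) gives $\|v\|=4\|w\|=o_P(n^{-1/2})$. \cqfd

\section{The higher-dimensional case} \label{gen}

The central body can adjust itself to individual observations on caps of radius $n^{-1/m}$. This lowers the dispersion by about $n^{-2/m}$, which is no longer negligible when $m\geq4$.

\begin{theorem} \label{th:high}
Assume (A1)--(A3).
\begin{enumerate}
\item If $2\leq k\leq4$, then $\sqrt n(V_n-V)$ converges in distribution to $\mathcal N(0,\mathrm{Var}\,R^2)$.
\item If $k=4$, if (A3) holds with $q=5$ and if $\hC$ is the largest central body, then the variables $\sqrt n\,L(Y_j,h_{\hC}-h_C)$ converge, in finite-dimensional distributions, to centred Gaussian variables with covariances $\E[R^2Y_j(U)Y_{j'}(U)]$.
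\item If $k\geq4$, then $n^{-2/(k-1)}\lesssim V-\E V_n\lesssim(\log n)^4\,n^{-2/(k-1)}$.
\item If $k\geq5$, then $\sqrt n(V_n-V)$ does not converge to a centred normal law, and for no choice of $\hC$ is $\sqrt n(h_{\hC}-h_C)$ tight in $\CS$.
\end{enumerate}
\end{theorem}
{\it Proof: }
We have $V_n=\frac1n\sum_iR_i^2+2W(\boldsymbol\xi)$. Lemma \ref{lem:rate} gives assertion 1 and the upper bound in assertion 3. Assertion 2 follows from Lemma \ref{lem:lin}.

For the lower bound, let $u,u'\in\Sp$ and $z,z'\in\R$. Since $|z|\,|u-u'|\leq|zu-z'u'|+|z-z'|$, any $C^1$ function $f$ with values in a Euclidean space satisfies:
\begin{equation}
|zf(u)-z'f(u')|\lesssim\big(\|f\|+\|\nabla f\|\big)\,|z(1,u)-z'(1,u')|. \label{eq:cone}
\end{equation}
Let $f$ be real with $\|f\|+\|\nabla f\|\leq\theta$. Let $u'$ maximize $|x-f|$, and put $\hA(g)=(x-f)(u')g(u')$. The subgradient inequality at $x-f$ reads:
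$$
D(x,g)-D(x,f)\geq(A_x-\hA)(g-f).
$$
By (\ref{eq:cone}), the right side is nonnegative for one of the functions $g=\pm c\theta e$, where $e\in\{1,u_1,\dots,u_k\}$. With (\ref{eq:hess}), this gives:
\begin{equation}
\E\sup_{\|f\|+\|\nabla f\|\leq\theta}D(\xi,f)\leq\sum_{e,\pm}F(\pm c\theta e)\lesssim\theta^2. \label{eq:up}
\end{equation}

Take the cells $Q$ of a side $a\asymp n^{-1/m}$. Choose smooth functions $0\leq w_Q\leq1$, supported in $Q$ and equal to one on a fixed fraction of $Q$, with $\|\nabla w_Q\|\lesssim1/a$. By (A2), with probability bounded below, $Q$ contains exactly one point $U_i$, and this point has $w_Q(U_i)=1$ and $R_i\geq r_0$. Hence $\E|\nu_n(w_Q)|\gtrsim1/n$. For the candidate
$$
f=\eps a^2\sum_Q\mathrm{sign}(\nu_n(w_Q))\,w_Q,
$$
we have $\E\nu_n(f)\gtrsim\eps a^2$, while (\ref{eq:up}) gives $\E\frac1n\sum_iD(\xi_i,f)\lesssim\eps^2a^2$. A small fixed $\eps$ yields $-\E W\gtrsim a^2$, which completes assertion 3.

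Let now $k\geq5$. The means of $\sqrt n\,W$ and $\sqrt n(V_n-V)$ stay below a negative constant. Their variances are bounded, by the Efron--Stein inequality, since one observation changes $W$ and $V_n$ by $O(1/n)$. A sequence with bounded variances which converges in distribution is bounded in $L^2$, so its means converge to the mean of the limit. Neither sequence can therefore have a centred limit.

Finally, suppose that $\sqrt n(h_{\hC}-h_C)$ is tight. The measures $\nu_n$ are bounded in total variation, so they tend to zero in probability uniformly on compact subsets of $\CS$. Then
$$
0\leq-\sqrt n\,W\leq\nu_n\big(\sqrt n(h_{\hC}-h_C)\big)\longrightarrow0
$$
in probability, a contradiction. \cqfd

\section{Concluding remarks} \label{conclu}

Under (A1)--(A4), the Hausdorff central body of planar or spatial data is obtained from a quadratic program in $n$ variables, and it is asymptotically normal. It need not be unique, but all central bodies lie within $o_P(n^{-1/2})$ of one another. When the law of $\xi$ is invariant under orthogonal maps, the limit takes the form
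$$
G=(\E R^2)^{1/2}\sum_j\frac{N_j}{L(Y_j,Y_j)}\,Y_j,
$$
where the $N_j$ are independent standard normal variables and $L(Y_j,Y_j)\asymp1+(\deg Y_j)^2$.

Two questions are not settled here. The first is convergence in the uniform norm for $k=4$. The second is the removal of (A1), which excludes polytopes and widely dispersed data. Without it the constraint that the centre be convex may be active, and (\ref{eq:EL}) need not hold.

\appendix
\section*{Appendix: A family of examples}

Let $K$ be any body with a $C^2$ support function and positive radii of curvature. Let $\mathbf Y_l$ be the vector of the $d_l$ harmonics $Y_j$ of degree $l$. Let $Z_l\in\R^{d_l}$ be independent, with densities proportional to $(1-|z|^2)_+^6$, and set:
$$
\zeta=\eps\sum_{l\geq0}(1+l)^{-k-2}\langle Z_l,\mathbf Y_l\rangle .
$$
This series converges in $C^2$, with a norm $O(\eps)$. Its law $P_0$ is invariant under orthogonal maps and under change of sign.

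We take $h_X=h_K+\xi$, where the law of $\xi$ has a density $w$ with respect to $P_0$. We suppose that $w$ is Lipschitz on $\CS$, that it lies between two positive constants, and that $\E[\xi(U)\mid U]=0$. The last condition holds, for instance, whenever $w$ is even. We show that (A1)--(A4) hold for small $\eps$, with $C=K$ and $q=5$.

\medskip\noindent{\it Assumptions (A1) and (A2).}
The $C^2$ bound gives (A1). Given the terms of degree at least two, $\|\zeta\|$ is a convex function of the $k+1$ remaining coefficients, so it is differentiable almost everywhere. Two distinct maximum points would give two distinct subgradients, hence $U$ is unique. Under $P_0$, $U$ is uniform and independent of $R>0$. The bounds on $w$ then give the density conditions. The condition on $\xi(U)$ makes $K$ central, and the argument following (\ref{eq:coer}) shows that it is the only central body.

\medskip\noindent{\it Assumption (A3).}
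If $Y_j$ has degree $l$, then $|s_j|\lesssim\|Y_j\|+(1+l)^{k+2}/(1-|Z_l|^2)$. Under $P_0$, $1-|Z_l|^2$ has the beta law with parameters $7$ and $d_l/2$. Its inverse has a fifth moment $O(d_l^5)$.

\medskip\noindent{\it Assumption (A4).}
Let $F_0$ and $L_0$ correspond to $w=1$. By invariance, $F(\varphi\circ O)=\E[w(\zeta\circ O)D(\zeta,\varphi)]$. Therefore
$$
F(\varphi)\lesssim F_0(\varphi),\qquad|F(\varphi\circ O)-F(\varphi)|\lesssim|O-I|\,F_0(\varphi).
$$
By (\ref{eq:hess}) and polarization, it is enough to prove that $L_0$ is bounded on $H^1$. By Schur's lemma, $L_0$ is diagonal, with one eigenvalue $\lambda_l$ for each degree $l$. We must show that $\lambda_l\lesssim1+l^2$.

Fix $x\in\CS$, and consider the convex function of $(a,\theta)\in\R^{k+1}\times\R^{d_l}$:
$$
J(a,\theta)=\tfrac12\max_u\big|x(u)-\langle a,(1,u)\rangle-\langle\theta,\mathbf Y_l(u)\rangle\big|^2 .
$$
Where it exists, its gradient has the form $z\,(1,u,\mathbf Y_l(u))$ with $z\in\R$ and $u\in\Sp$. The addition formula gives $|\mathbf Y_l|^2=d_l$ and $|\nabla\mathbf Y_l|^2=l(l+m-1)d_l$. By (\ref{eq:cone}), the increments of $\nabla_\theta J$ are at most $\kappa_l$ times those of $\nabla_aJ$ in norm, where $\kappa_l^2\lesssim(1+l^2)d_l$.

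Passing to the limit in difference quotients, we get $|\partial_y\nabla_\theta J|\leq\kappa_l|\partial_y\nabla_aJ|$ as measures, for each direction $y$. Let $\mathbf H$ be the density of the Hessian measure of $J$ with respect to its trace. Using a countable dense set of directions, we see that almost everywhere each vector $v$ in the range of $\mathbf H$ satisfies $|v_\theta|\leq\kappa_l|v_a|$. Now $\mathbf H$ is positive semidefinite, so it is a sum of matrices $vv^T$ with $v$ in its range. The partial Laplacians thus satisfy
$$
\Delta_\theta J\leq\kappa_l^2\,\Delta_aJ
$$
in the sense of distributions. This inequality is preserved by the expectation over $x=\zeta$, and then by the limit (\ref{eq:hess}). For $L_0$ it reads $d_l\lambda_l\lesssim\kappa_l^2$, as required.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ajtai, M., Koml\'os, J., Tusn\'ady, G. (1984). On optimal matchings. {\it Combinatorica} 4.

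Aronszajn, N., Panitchpakdi, P. (1956). Extension of uniformly continuous transformations and hyperconvex metric spaces. {\it Pacific J. Math.} 6.

Bhattacharya, R., Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. {\it Ann. Statist.} 33.

Chatterjee, S. (2008). A new method of normal approximation. {\it Ann. Probab.} 36.

Chavent, M., Saracco, J. (2008). On central tendency and dispersion measures for intervals and hypercubes. arXiv:0804.2247.

Dubey, P., M\"uller, H.-G. (2019). Fr\'echet analysis of variance for random objects. {\it Biometrika} 106.

Fr\'echet, M. (1948). Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e. {\it Ann. Inst. H. Poincar\'e} 10.

Gonz\'alez-Sanz, A., Mordant, G., Sheng, S. (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

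Kurisu, D., Okamoto, Y., Otsu, T. (2025). Random sets from the perspective of metric statistics. arXiv:2511.13440.

Maehara, H. (1984). Convex bodies forming pairs of constant width. {\it J. Geom.} 22.

Molchanov, I. (2005). {\it Theory of Random Sets}. Springer.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. {\it Ann. Statist.} 20.

Schneider, R. (2014). {\it Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.

Sch\"otz, C. (2019). Convergence rates for the generalized Fr\'echet mean via the quadruple inequality. {\it Electron. J. Stat.} 13.

Stampacchia, G. (1965). Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. {\it Ann. Inst. Fourier} 15.

Talbut, R., McCormack, A., Monod, A. (2026). On the uniqueness of Fr\'echet means for polytope norms. arXiv:2603.15785.

van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

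van der Vaart, A. W., Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

van Kreveld, M., Miltzow, T., Ophelders, T., Sonke, W., Vermeulen, J. L. (2020). Between shapes, using the Hausdorff distance. arXiv:2009.14719.

Weil, W. (1982). An application of the central limit theorem for Banach-space-valued random variables to the theory of random sets. {\it Z. Wahrsch. Verw. Gebiete} 60.

\endgroup

\end{document}
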